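\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\F{\mathbb{F}}
\def\I{\mathbb{I}}
\def\Ac{\mathcal{A}}
\def\Cc{\mathcal{C}}
\def\Fc{\mathcal{F}}
\def\Lc{\mathcal{L}}
\def\Mc{\mathcal{M}}
\def\eps{\varepsilon}

\title{A short proof of the viscosity characterization for\\ investment/consumption in illiquid markets\\ with regime-switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gassiat, Gozzi and Pham studied an agent who consumes from a cash account and trades a regime-switching Black--Scholes stock, without short sales, at the jump times of a Cox process. They showed that the value function is the only viscosity solution of the Hamilton--Jacobi--Bellman system that satisfies a nonlocal boundary condition and a growth bound. We give a simpler proof under the same assumptions: an increasing, concave, $C^1$ utility that vanishes at zero and is bounded by a multiple of a power $p<1$, and a discount rate above an explicit threshold. Every strategy splits into one part financed by the initial cash and one financed by the initial stock. This yields continuity of the value function up to the boundary, and continuous differentiability in the cash variable where cash is positive, before any dynamic programming. The mollified value function then serves as a test function, so uniqueness needs neither doubling of variables nor Ishii's lemma.
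\end{abstract}

\noindent{\bf Key words:} Optimal consumption, random trading times, regime-switching, viscosity solutions, envelope argument.

\medskip
\noindent{\bf MSC Classification (2020):} 49L25, 91G10, 93E20.

\section{Introduction}

One way to model illiquidity is to let trades take place only at random times. Poisson trading times were studied in \cite{RZ}, \cite{Mat} and \cite{PT}. Gassiat, Gozzi and Pham \cite{GGP} let a finite Markov chain drive the trading intensity, the coefficients of the stock and its jumps; see also their related article \cite{GGP2}. Their main result for general utility, Theorem 4.1 in \cite{GGP}, identifies the value function as the unique viscosity solution of a degenerate, nonlocal, second-order system.

The proof in \cite{GGP} has two delicate parts. First, continuity of the value function at the boundary is deduced from the dynamic programming principle (DPP), which must therefore be proved without that continuity. Second, uniqueness rests on semijets, a doubling of variables with a penalty adapted to the state constraint, and Ishii's lemma \cite{CIL}. For a related model, Federico and Gassiat \cite{FG} treat the boundary more simply, by inserting the boundary condition directly at a maximum point. They still obtain continuity through the DPP, and they still use Ishii's lemma in the interior. These are the closest proofs known to us.

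In this paper we prove the theorem of \cite{GGP} in full, including regimes with zero volatility, by a route that avoids both difficulties. The starting point is the identity
\[
\Ac_i(x,y)=x\,\Ac_i(1,0)+y\,\Ac_i(0,1),\qquad (x,y)\ne(0,0),
\]
for the strategies admissible from cash $x$ and stock holding $y$ in regime $i$. It makes the value function a supremum over a set that does not depend on $(x,y)$. H\"older continuity on the closed quadrant follows at once, and an envelope argument gives a continuous derivative in $x$ for $x>0$. This is the only derivative that enters the system nonlinearly. A single expansion of the DPP then shows that the system holds at every point with $x>0$, when the linear operator in $y$ is read as the generator of a semigroup. The viscosity property is an immediate consequence. Since this generator commutes with mollification, any other solution can be compared with the value function directly from the definition.

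Several ingredients are borrowed. The power barrier and the rounding down of the state in the DPP come from \cite{GGP}, and the boundary case of our comparison argument is that of \cite[Proposition 3.5]{FG}. Conditioning controls on path space is standard, see \cite{CTT}. The envelope argument is of the kind found in \cite{BS} and \cite{MS}. Differentiability along rays of initial endowments is familiar in utility maximization, see \cite[Lemma 17]{Sio}; the splitting allows us to scale the cash alone. For the first-order equation of the model in \cite{PT}, $C^1$ regularity was obtained in \cite{CGPT}, as a consequence of the viscosity property. Approximation by smooth solutions of nearby equations is the idea behind strong solutions, see \cite{GR}, and mollified value functions are used for comparison in \cite{Kry}. Our contribution is to observe the splitting in this model and to base the whole proof on it. No result of the papers just cited is assumed: we use only textbook facts, chiefly It\^o's formula and the strong Markov property.

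Section 2 recalls the model. Section 3 contains the splitting and the regularity that it gives. Section 4 derives the equation and states the theorem. The DPP is proved in Appendix A, and the viscosity property and uniqueness in Appendix B.

\section{The market model}

Let $I$ be a Markov chain on $\I_d=\{1,\dots,d\}$ with jump rates $q_{ij}$, $i\neq j$. Let $N$ be a Cox process with intensity $\lambda_{I_t}$, where all $\lambda_i>0$, and with jump times $0<\tau_1<\tau_2<\cdots$. Let $W$ be a Brownian motion independent of $(I,N)$. Almost surely, $I$ and $N$ have no common jump. We write $\P_i$, $\E_i$ when $I_0=i$. As in \cite[Appendix A]{GGP}, the filtration $\F=(\Fc_t)$ is the augmented one generated by $(W,I,N)$. Larger filtrations are covered by Remark \ref{rem:filtration}.

Given constants $b_i\in\R$, $\sigma_i\ge0$ and $\gamma_{ij}<1$, the stock price starts from $S_0=1$, follows $dS_t=S_t(b_i\,dt+\sigma_i\,dW_t)$ in regime $i$, and is multiplied by $1-\gamma_{ij}$ at a switch from $i$ to $j$.

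\medskip
{\it Strategies.} A control $u=(\zeta_t,c_t)_{t>0}$ consists of a predictable process $\zeta$, the amount of stock bought if a trading time occurs, and a progressively measurable consumption rate $c\ge0$. From the initial position $z=(x,y)\in\R_+^2$, the amounts in cash and stock at time $T$ are
\begin{equation}\label{state}
X_T=x-\int_0^Tc_t\,dt-\sum_{\tau_n\le T}\zeta_{\tau_n},\qquad
Y_T=S_T\Big(y+\sum_{\tau_n\le T}\frac{\zeta_{\tau_n}}{S_{\tau_n}}\Big).
\end{equation}
Trades leave the wealth $R=X+Y$ unchanged. The control is admissible, $u\in\Ac_i(z)$, if $X$ and $Y$ stay nonnegative $\P_i$-a.s. We denote by $\Cc_i(z)$ the set of consumption rates of such controls. As \eqref{state} is linear,
\begin{equation}\label{linear}
0\in\Ac_i(z),\qquad \alpha\Ac_i(z)+\alpha'\Ac_i(z')\subset\Ac_i(\alpha z+\alpha'z'),\quad \alpha,\alpha'\ge0.
\end{equation}
In particular $\Ac_i(x,y)$ increases with $x$ and $y$.

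\medskip
{\it The optimization problem.} The utility $U$ is nondecreasing and concave on $\R_+$, is $C^1$ on $(0,\infty)$, and satisfies $0\le U(c)\le Kc^p$ for some $K>0$ and $p\in(0,1)$. The Inada conditions imposed in \cite{GGP} will not be needed. The value function is $v=(v_i)_{i\in\I_d}$, where
\[
v_i(z)=\sup_{c\in\Cc_i(z)}J_i(c),\qquad J_i(c)=\E_i\int_0^\infty e^{-\rho t}U(c_t)\,dt .
\]
Throughout we make the standing assumption of \cite{GGP} that $\rho>k(p)$, where
\[
k(r)=\max_{i\in\I_d,\ \pi\in[0,1]}\Big[rb_i\pi-\tfrac12r(1-r)\sigma_i^2\pi^2+\sum_{j\ne i}q_{ij}\big((1-\pi\gamma_{ij})^r-1\big)\Big].
\]
The choice $\pi=0$ shows that $\rho>0$. Since $k$ is continuous, we can fix $p'\in(p,1)$ with $\rho>k(p')$.

\medskip
{\it Notation.} Let $D=(0,\infty)\times\R_+$. For a tuple $w=(w_i)$ of continuous functions on $\R_+^2$, put $\hat w_i(R)=\max_{\pi\in[0,1]}w_i((1-\pi)R,\pi R)$, a continuous function of $R\geq0$. Set
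\begin{gather*}
\beta_i=\rho+\lambda_i+\sum_{j\ne i}q_{ij},\qquad
\Lc_i=b_iy\,\partial_y+\tfrac12\sigma_i^2y^2\,\partial_{yy},\\
\Mc_iw(x,y)=\sum_{j\ne i}q_{ij}\,w_j\big(x,(1-\gamma_{ij})y\big)+\lambda_i\hat w_i(x+y).
\end{gather*}
The conjugate $\tilde U(\ell)=\sup_{c\ge0}[U(c)-c\ell]$ is nonincreasing on $\R$. It is finite and continuous on $\Lambda$, and $+\infty$ elsewhere, where $\Lambda=[0,\infty)$ if $U$ is bounded and $\Lambda=(0,\infty)$ otherwise.

\section{Some properties of the value function}

We begin with a moment bound. Let $\psi_r(x,y)=(x+y)^r$, regarded as a tuple with equal components. Computing with $\pi=y/(x+y)$ gives
\begin{equation}\label{barrier}
\Lc_i\psi_r+\Mc_i\psi_r-\beta_i\psi_r\le-(\rho-k(r))\,\psi_r\quad\text{on }\R_+^2\setminus\{0\}.
\end{equation}

\begin{Lemma}\label{lem:moment}
Let $r\in\{p,p'\}$ and $\kappa_r=\min(r,\rho-k(r))$. For each control in $\Ac_i(x,y)$ and each finite stopping time $\tau$,
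\[
\E_i\Big[e^{-\rho\tau}R_\tau^r+\kappa_r\int_0^\tau e^{-\rho t}c_t^r\,dt\Big]\le(x+y)^r .
\]
\end{Lemma}

\begin{proof}
Adding $\eps>0$ to $x$ replaces $R$ by $R+\eps$, so we may assume $R\ge\eps$ and let $\eps\to0$ at the end. By It\^o's formula and \eqref{barrier}, the drift of $e^{-\rho t}R_t^r$ is at most
\[
-e^{-\rho t}\big[(\rho-k(r))R_t^r+rc_tR_t^{r-1}\big]\le-\kappa_re^{-\rho t}c_t^r .
\]
Here we used the first term if $c_t\le R_t$, and the second otherwise. The process inside the expectation is thus a nonnegative local supermartingale, and Fatou's lemma applies.
\end{proof}

The next lemma is the key step.

\begin{Lemma}[Splitting]\label{lem:split}
For $(x,y)\ne(0,0)$ we have $\Ac_i(x,y)=x\Ac_i(1,0)+y\Ac_i(0,1)$. Consequently, on all of $\R_+^2$,
\begin{equation}\label{envelope}
v_i(x,y)=\sup\big\{J_i(xa+ya'):\ a\in\Cc_i(1,0),\ a'\in\Cc_i(0,1)\big\}.
\end{equation}
\end{Lemma}

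\begin{proof}
By \eqref{linear}, it suffices to take $x,y>0$ and to write a given $u=(\zeta,c)\in\Ac_i(x,y)$ as the sum of elements of $\Ac_i(x,0)$ and $\Ac_i(0,y)$. The idea is that the owner of the initial stock waits until $\tau_1$, and from then on holds a fixed fraction of the whole portfolio.

For $t\le\tau_1$ let $\alpha_t=Y_{t-}/R_{t-}\in(0,1]$, and let $\alpha=\alpha_{\tau_1}$. Define a control $u'$ by
\[
u'_t=\big(-\alpha_t(X_{t-}-\zeta_t),\,0\big)\quad\text{for }t\le\tau_1,\qquad u'_t=\alpha u_t\quad\text{for }t>\tau_1 .
\]
Started from $(0,y)$, its state before $\tau_1$ is $(0,Y_t)$. At $\tau_1$ its wealth is $Y_{\tau_1-}=\alpha R_{\tau_1}$ and its cash is $\alpha X_{\tau_1}$. Its state is therefore $\alpha(X_t,Y_t)$ at $\tau_1$ and, by linearity, at all later times. Hence the state of $u-u'$, started from $(x,0)$, is $(X_t,0)$ before $\tau_1$ and $(1-\alpha)(X_t,Y_t)$ from $\tau_1$ on. Both controls are admissible.

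Finally, both sides of \eqref{envelope} vanish at the origin, by Lemma \ref{lem:moment}.
\end{proof}

\begin{Proposition}\label{prop:reg}
{\bf (1)} Each $v_i$ is concave and nondecreasing in both variables, $v_i(0,0)=0$, and for some constant $C$,
\begin{equation}\label{holder}
|v_i(x,y)-v_i(x',y')|\le C\big(|x-x'|+|y-y'|\big)^p\quad\text{on }\R_+^2 .
\end{equation}
{\bf (2)} The derivative $\partial_xv_i$ exists and is continuous on $D$. It takes values in $\Lambda$, and $\partial_xv_i\le v_i/x$.
\end{Proposition}

\begin{proof}
{\bf (1)} Concavity and monotonicity follow from \eqref{linear} and the concavity of $U$. Lemma \ref{lem:moment} gives $0\le v_i\le(K/\kappa_p)\psi_p$. Since $|U(c)-U(c')|\le U(|c-c'|)$, formula \eqref{envelope} bounds the left side of \eqref{holder} by $v_i(|x-x'|,|y-y'|)$.

{\bf (2)} For $c>0$ and $0<\eps\le\frac12$, let $m_\eps(c)=c\,[U'((1-\eps)c)-U'((1+\eps)c)]$. As $\eps\to0$, $m_\eps\to0$ uniformly on compact subsets of $(0,\infty)$. Moreover $0\le m_\eps(c)\le cU'(c/2)\le2U(c/2)\le 2Kc^p$, and $c^p/(1+c^{p'})$ tends to zero at $0$ and at $\infty$. Therefore
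\[
\mu(\eps):=\sup_{c>0}\frac{m_\eps(c)}{1+c^{p'}}\longrightarrow0 .
\]
By concavity of $U$,
\[
2U(c)-U(c+\eps e)-U(c-\eps e)\le\eps\mu(\eps)(1+c^{p'}),\qquad 0\le e\le c .
\]
Apply this with $c=xa_t+ya'_t$ and $e=xa_t$, integrate, and take the supremum over $(a,a')$. By \eqref{envelope} and Lemma \ref{lem:moment},
\[
2v_i(x,y)-v_i((1+\eps)x,y)-v_i((1-\eps)x,y)\le\eps\mu(\eps)\Big(\frac1\rho+\frac{(x+y)^{p'}}{\kappa_{p'}}\Big)=o(\eps).
\]
So the left and right derivatives of the concave function $v_i(\cdot,y)$ agree at each $x>0$. The former is an infimum, and the latter a supremum, of difference quotients that are continuous in $(x,y)$. Hence $\partial_xv_i$ is continuous on $D$.

Part (1) gives $0\le\partial_xv_i\le v_i/x$. Consuming at rate $x$ during $[0,1]$, without trading, shows that $v_i(x,y)\ge e^{-\rho}U(x)$. If $U$ is unbounded, the concave function $v_i(\cdot,y)$ thus tends to infinity, and $\partial_xv_i>0$.
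\end{proof}

\section{Dynamic programming and viscosity characterization}

Let $\theta$ be the first jump time of $(I,N)$. We need the DPP at two kinds of times only.

\begin{Proposition}[Dynamic programming principle]\label{prop:dpp}
Let $\tau=\tau_1$, or $\tau=\theta\wedge h$ with $h>0$. For all $i\in\I_d$ and $z\in\R_+^2$,
\begin{equation}\label{dpp}
v_i(z)=\sup_{u\in\Ac_i(z)}\E_i\Big[\int_0^\tau e^{-\rho t}U(c_t)\,dt+e^{-\rho\tau}v_{I_\tau}(X_\tau,Y_\tau)\Big].
\end{equation}
\end{Proposition}

The proof is in Appendix A. The Hamilton--Jacobi--Bellman system of \cite{GGP} reads, in our notation,
\begin{equation}\label{hjb}
\beta_iw_i-\Lc_iw_i-\tilde U(\partial_xw_i)-\Mc_iw=0\quad\text{on }D,\qquad i\in\I_d .
\end{equation}
It comes with the boundary and growth conditions
\begin{gather}
w_i(0,0)=0,\qquad w_i(0,y)=\E_i\big[e^{-\rho\tau_1}\hat w_{I_{\tau_1}}(yS_{\tau_1})\big]\quad\text{for }y>0,\label{bc}\\
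w_i(x,y)\le C(x+y)^p\quad\text{on }\R_+^2,\ \text{for some constant }C.\label{growth}
\end{gather}

Let us check \eqref{bc} for $v$. The smallest maximizer $\pi_i(R)$ in the definition of $\hat v_i(R)$ is lower semicontinuous in $R$, hence Borel. The rule
\begin{equation}\label{rebalance}
\zeta_t=\pi_{I_{t-}}(R_{t-})R_{t-}-Y_{t-},\qquad t\le\tau_1,
\end{equation}
is therefore predictable. It leaves a nonnegative position at $\tau_1$ and gives $v_{I_{\tau_1}}(X_{\tau_1},Y_{\tau_1})$ its largest possible value, $\hat v_{I_{\tau_1}}(R_{\tau_1})$. From $(0,y)$ nothing can be consumed before $\tau_1$, so $R_{\tau_1}=yS_{\tau_1}$. Thus \eqref{dpp} with $\tau=\tau_1$ yields \eqref{bc}.

We turn to the equation. Introduce the semigroup
\[
P^i_t\phi(x,y)=\E\,\phi(x,yG^i_t),\qquad G^i_t=\exp\big((b_i-\tfrac12\sigma_i^2)t+\sigma_iW_t\big).
\]
It acts on continuous functions $\phi$ on $D$ with at most linear growth in $y$, locally uniformly in $x$. For such $\phi$, dominated convergence shows that $P^i_t\phi(z)$ is continuous in $(t,z)$. If $\phi$ is also $C^2$ near $z$, then
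\begin{equation}\label{generator}
h^{-1}(P^i_h\phi-\phi)(z)\longrightarrow\Lc_i\phi(z)\quad\text{as }h\downarrow0 .
\end{equation}
This is Taylor's formula, since the first, second and fourth moments of $G^i_h-1$ are $b_ih+o(h)$, $\sigma_i^2h+o(h)$ and $O(h^2)$. At $y=0$ both sides vanish. The next result says that $v$ solves \eqref{hjb} when $\Lc_i$ is understood as this limit.

\begin{Proposition}\label{prop:eq}
As $h\downarrow0$, the quotient $h^{-1}(P^i_hv_i-v_i)$ converges, locally uniformly on $D$, to the continuous function
\begin{equation}\label{defg}
g_i:=\beta_iv_i-\tilde U(\partial_xv_i)-\Mc_iv .
\end{equation}
\end{Proposition}

\begin{proof}
Continuity of $g_i$ follows from Proposition \ref{prop:reg}. Drop the index $i$ from $\beta$, $P$ and $G$, and put $f=\Mc_iv$ and $Q_h=h^{-1}(v_i-e^{-\beta h}P_hv_i)$. Since $h^{-1}(1-e^{-\beta h})P_hv_i\to\beta v_i$ locally uniformly, it suffices to prove that, for each $\bar z\in D$,
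\[
Q_h(x,y)\longrightarrow f(\bar z)+\tilde U(\partial_xv_i(\bar z))\quad\text{as }h\downarrow0\text{ and }(x,y)\to\bar z .
\]
We use \eqref{dpp} with $\tau=\theta\wedge h$. The first jump is a trading time in $dt$ with probability $\lambda_ie^{-(\beta-\rho)t}dt$, and a switch to $j$ in $dt$ with probability $q_{ij}e^{-(\beta-\rho)t}dt$, independently of $W$. Before it, $Y_t=yG_t$.

\smallskip
{\it Lower bound.} Fix a constant $c\ge0$. Up to time $\tau$, consume at rate $c$ and use \eqref{rebalance}; afterwards do nothing. This is admissible once $ch<x$, and so
\begin{equation}\label{lower}
v_i(x,y)\ge\int_0^he^{-\beta t}\big[U(c)+P_tf(x-ct,y)\big]dt+e^{-\beta h}P_hv_i(x-ch,y).
\end{equation}
By concavity, $P_hv_i(x-ch,y)\ge P_hv_i(x,y)-ch\,P_h(\partial_xv_i)(x-ch,y)$. Hence
\[
\liminf Q_h(x,y)\ge f(\bar z)+U(c)-c\,\partial_xv_i(\bar z),
\]
and we take the supremum over $c$.

\smallskip
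{\it Upper bound.} Let $\Gamma$ be the terminal term $e^{-\rho\tau}v_{I_\tau}(X_\tau,Y_\tau)$ of the preceding control with $c=0$. Its expectation is the right side of \eqref{lower} with $c=0$. Now take any admissible control. By monotonicity of $v$ and $\hat v$, its terminal term is at most $\Gamma$. Since $\int_0^\tau c_t\,dt\le x$, Jensen's inequality bounds its utility on $[0,\tau]$ by $hU(x/h)$.

On the event $A=\{\theta>h,\ G_h\le2\}$, concavity improves the bound on the terminal term to
\[
\Gamma-\ell\int_0^hc_t\,dt,\qquad\text{where }\ell=e^{-\rho h}\partial_xv_i(x,yG_h).
\]
As $U(c_t)-\ell c_t\le\tilde U(\ell)$, the bracket in \eqref{dpp} is at most $\Gamma+h\tilde U(\ell)$ on $A$. Therefore
\[
Q_h(x,y)\le\frac1h\int_0^he^{-\beta t}P_tf(x,y)\,dt+\E_i\big[\mathbf 1_A\tilde U(\ell)\big]+U(x/h)\,\P_i(A^c).
\]
We have $\P_i(A^c)\le\beta h+\E(G_h-1)^2=O(h)$, so the last term is $O(h^{1-p})$. On $A$, the variable $\ell$ stays in a fixed compact subset of $\Lambda$. By bounded convergence, the right side tends to $f(\bar z)+\tilde U(\partial_xv_i(\bar z))$.
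\end{proof}

We use the notion of solution of \cite[Definition 4.1]{GGP}, with a sign $s$ to treat both inequalities together.

\begin{Definition}\label{def:visc}
A tuple $w$ of continuous functions on $\R_+^2$ is a viscosity subsolution (case $s=1$) or supersolution (case $s=-1$) of \eqref{hjb} if
\[
s\big[\beta_i\varphi_i-\Lc_i\varphi_i-\tilde U(\partial_x\varphi_i)-\Mc_i\varphi\big](z)\le0
\]
whenever $i\in\I_d$, $z\in D$, and $\varphi$ is a tuple of $C^2$ functions on $\R_+^2$ with $\varphi_i(z)=w_i(z)$ and $s(w_j-\varphi_j)\le0$ on $\R_+^2$ for all $j$. A viscosity solution has both properties.
\end{Definition}

\begin{Theorem}\label{thm:main}
Under the assumptions of Section 2, the value function $v$ is a viscosity solution of \eqref{hjb} that satisfies \eqref{bc} and \eqref{growth}, and there is no other.
\end{Theorem}

\begin{proof}
Continuity and \eqref{growth} follow from Proposition \ref{prop:reg}, and \eqref{bc} was checked above. The rest is deduced from Proposition \ref{prop:eq} in Appendix B. The viscosity property is Proposition \ref{prop:visc}. If $w$ is any viscosity solution satisfying \eqref{bc} and \eqref{growth}, then $w\ge0$ by Lemma \ref{lem:positive}. Theorem \ref{thm:comp}, applied with both signs, gives $w=v$.
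\end{proof}

\section{Conclusion}

Splitting a strategy at the first trading time removes the initial position from the constraints. This gives the value function enough regularity to act, after mollification, as a test function for any other solution. The argument relies on linear dynamics and on the fact that the agent does not control the diffusion between trading times. We make no claim for models such as that of \cite{FG}, where a continuously traded asset makes the second-order part nonlinear.

\appendix

\section*{Appendix A: Dynamic programming principle}
\setcounter{section}{1}\setcounter{equation}{0}\setcounter{Remark}{0}

We may take $c$ predictable, since it agrees $dt\otimes d\P$-a.e.\ with $\liminf_n n\int_{(t-1/n)^+}^tc_{t'}\,dt'$. A process that is predictable for a completed filtration is indistinguishable from one that is predictable for the uncompleted filtration \cite[Lemma I.2.17]{JS}. Controls are thus predictable functionals of the path $\omega$ of $(W,I,N)$, and we work on the space of these paths. The price $S$ and the state \eqref{state} are defined path by path, because $\sigma_{I_t}$ is piecewise constant.

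\begin{proof}[Proof of Proposition \ref{prop:dpp}]
Let $\omega'$ be a path starting in regime $I_\tau(\omega)$. Denote by $\omega\otimes\omega'$ the path that follows $\omega$ on $[0,\tau(\omega)]$, and then continues with the regimes of $\omega'$ and its increments of $W$ and $N$. The strong Markov property says that $\omega\otimes\omega'$ has law $\P_i$ under $\P_i(d\omega)\,\P_{I_\tau(\omega)}(d\omega')$.

For a control $u$ and a fixed $\omega$, put $u^\omega_t(\omega')=u_{\tau(\omega)+t}(\omega\otimes\omega')$. This process is predictable, as is the pasted control below. Both facts are clear for left-continuous adapted processes and extend by the monotone class theorem. By \eqref{state}, the state of $u$ after $\tau$ along $\omega\otimes\omega'$ is the state of $u^\omega$ along $\omega'$, started from $(X_\tau,Y_\tau)(\omega)$. Fubini's theorem now shows that $u$ is admissible if and only if, for almost every $\omega$, its state is nonnegative on $[0,\tau]$ and $u^\omega\in\Ac_{I_\tau}(X_\tau,Y_\tau)$. It also gives
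\begin{equation}\label{tower}
J_i(c)=\E_i\Big[\int_0^\tau e^{-\rho t}U(c_t)\,dt+e^{-\rho\tau}J_{I_\tau}(c^\omega)\Big].
\end{equation}
This proves ``$\le$'' in \eqref{dpp}.

Conversely, let $u\in\Ac_i(z)$ and $\eps>0$. For each regime $j$ and each point $z'$ of the countable grid $\{0,\eps,2\eps,\dots\}^2$, choose an $\eps$-optimal control $u^{j,z'}\in\Ac_j(z')$. Follow $u$ up to and including $\tau$. Then apply $u^{j,z'}$ to the path after $\tau$, where $j=I_\tau$ and $z'$ is $(X_\tau,Y_\tau)$ rounded down to the grid. The pasted control is admissible, since $\Ac_j$ increases with the initial position. By \eqref{holder}, its continuation utility in \eqref{tower} is at least $v_{I_\tau}(X_\tau,Y_\tau)-\eps-C(2\eps)^p$. Letting $\eps\to0$ proves ``$\ge$''.
\end{proof}

\begin{Remark}\label{rem:filtration}
The value function is the same for any larger filtration $(\mathcal G_t)$ in which $(W,I,N)$ remains Markov. Indeed, in that case $\E[\xi|\Fc_\infty]=\E[\xi|\Fc_t]$ for bounded $\mathcal G_t$-measurable $\xi$. Start from the processes $\xi\mathbf 1_{(t,t']}$ and apply the monotone class theorem. For each $(\mathcal G_t)$-predictable $H\ge0$ we obtain an $\F$-predictable $\bar H$ with $\bar H_T=\E[H_T|\Fc_\infty]$ at all $\Fc_\infty$-measurable times $T\in(0,\infty)$.

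Apply this to $c$, $\zeta^+$ and $\zeta^-$ for an admissible control. With $\tau_0=0$ we have $|\zeta_{\tau_n}|\le R_{\tau_n}\le R_{\tau_{n-1}}\max(1,S_{\tau_n}/S_{\tau_{n-1}})$, so every term in \eqref{state} is bounded by a finite $\Fc_\infty$-measurable variable. Conditioning \eqref{state} on $\Fc_\infty$ shows that $(\bar\zeta,\bar c)$ is admissible, and $J_i(\bar c)\ge J_i(c)$ by Jensen's inequality.
\end{Remark}

\section*{Appendix B: Viscosity characterization}
\setcounter{section}{2}\setcounter{equation}{0}\setcounter{Remark}{0}
\setcounter{Lemma}{0}\setcounter{Proposition}{0}\setcounter{Theorem}{0}

\begin{Proposition}\label{prop:visc}
The tuple $v$ solves \eqref{hjb} in the viscosity sense.
\end{Proposition}

\begin{proof}
Let $s,i,z,\varphi$ be as in Definition \ref{def:visc}, with $w=v$. At $z$ we have $\partial_x\varphi_i=\partial_xv_i$ and $s(\Mc_i\varphi-\Mc_iv)\ge0$. Let $\phi$ be $\varphi_i$ truncated to lie between $v_i-1$ and $v_i+1$. Then $\phi=\varphi_i$ near $z$, and
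\[
s(P^i_h\phi-\phi)(z)\ge s(P^i_hv_i-v_i)(z).
\]
By \eqref{generator} and Proposition \ref{prop:eq}, $s(\Lc_i\varphi_i-g_i)(z)\ge0$. Inserting \eqref{defg} gives the required inequality.
\end{proof}

Uniqueness needs two routine lemmas. The first allows local test functions. The second supplies the lower bound that \eqref{growth} does not state.

\begin{Lemma}\label{lem:local}
Let $w$ be a subsolution ($s=1$) or a supersolution ($s=-1$). If $\phi$ is $C^2$ near $z\in(0,\infty)^2$ and $s(w_i-\phi)$ has a local maximum at $z$, then
\[
s\big[\beta_iw_i-\Lc_i\phi-\tilde U(\partial_x\phi)-\Mc_iw\big](z)\le0 .
\]
\end{Lemma}

\begin{proof}
Add a constant so that $\phi(z)=w_i(z)$, and let $\eps>0$. A partition of unity gives a smooth tuple $\varphi$ with $0\le s(\varphi_j-w_j)\le\eps$ for all $j$. Near $z$ we also have $0\le s(\phi-w_i)\le\eps$. Using a cutoff function, we may thus arrange that $\varphi_i=\phi$ near $z$, keeping the same bounds. Apply Definition \ref{def:visc}, note that $|\Mc_i\varphi-\Mc_iw|\le\beta_i\eps$, and let $\eps\to0$.
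\end{proof}

\begin{Lemma}\label{lem:positive}
A supersolution $w$ that satisfies \eqref{bc} is nonnegative.
\end{Lemma}

\begin{proof}
We first show that $w_i$ is nondecreasing in $x$. If not, by continuity $w_i(x_1,y_0)>w_i(x_2,y_0)$ for some $0<x_1<x_2$ and $y_0>0$. Let
\[
\phi(x,y)=-\frac{\eps}{x_2+1-x}-\frac{(y-y_0)^2}{\eps}.
\]
The minimum of $w_i-\phi$ over $[x_1,x_2+1)\times[0,2y_0]$ is attained, and is at most $w_i(x_2,y_0)+\eps$. As $\eps\to0$, the minimizers therefore satisfy $y\to y_0$, and eventually $x\ne x_1$. They are then interior points. But $\partial_x\phi<0$, so $\tilde U(\partial_x\phi)=+\infty$, which contradicts Lemma \ref{lem:local}.

It follows that $\hat w_j(R)\ge w_j(R,0)\ge w_j(0,0)=0$ for all $j$. By \eqref{bc}, $w_i(x,y)\ge w_i(0,y)\ge0$.
\end{proof}

\begin{Theorem}\label{thm:comp}
Let $w$ be a subsolution ($s=1$) or a supersolution ($s=-1$) with $|w_i|\le C\psi_p$ and
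\[
s\Big(w_i(0,y)-\E_i\big[e^{-\rho\tau_1}\hat w_{I_{\tau_1}}(yS_{\tau_1})\big]\Big)\le0,\qquad y>0,\ i\in\I_d .
\]
Then $s(w_i-v_i)\le0$ on $\R_+^2$ for all $i$.
\end{Theorem}

\begin{proof}
{\it Step 1: mollification.} Fix a smooth, compactly supported probability density $\eta$ on $\R^2$. For $\phi$ continuous on $D$, set
\[
\phi^\eps(x,y)=\int\phi(xe^{\eps\xi_1},ye^{\eps\xi_2})\,\eta(\xi)\,d\xi .
\]
This is a convolution in $(\log x,\log y)$, so $\phi^\eps$ is smooth on $(0,\infty)^2$. The operation commutes with $P^i_h$ by Fubini's theorem. Hence \eqref{generator} and Proposition \ref{prop:eq} give
\begin{equation}\label{mollified}
\Lc_iv_i^\eps=g_i^\eps\quad\text{on }(0,\infty)^2 .
\end{equation}
By Proposition \ref{prop:reg}, $\partial_x(v_i^\eps)\ge0$, and $(v_i^\eps,\partial_x(v_i^\eps),g_i^\eps)\to(v_i,\partial_xv_i,g_i)$ locally uniformly on $D$ as $\eps\to0$.

\smallskip
{\it Step 2: maximum principle.} Let $\psi=\psi_{p'}$ and $\delta>0$. It suffices to show that
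\[
M:=\sup_{i,z}\big[s(w_i-v_i)-\delta\psi\big](z)\le0 .
\]
Suppose that $M>0$. Since $p'>p$, the supremum is attained, at some $i$ and $\bar z=(\bar x,\bar y)\ne(0,0)$. As $\psi$ depends only on $x+y$,
\begin{equation}\label{nonlocal}
s(\hat w_j-\hat v_j)(R)\le M+\delta R^{p'},\qquad s(\Mc_iw-\Mc_iv)\le(\beta_i-\rho)M+\delta\Mc_i\psi .
\end{equation}

\noindent$\bullet$ {\it Case 1: $\bar x=0$.} The boundary conditions, \eqref{nonlocal}, and Lemma \ref{lem:moment} for the zero control give the contradiction
\[
M+\delta\bar y^{p'}\le\E_i\big[e^{-\rho\tau_1}\big(M+\delta(\bar yS_{\tau_1})^{p'}\big)\big]\le M\,\E_i[e^{-\rho\tau_1}]+\delta\bar y^{p'}<M+\delta\bar y^{p'} .
\]

\noindent$\bullet$ {\it Case 2: $\bar x>0$.} Let $\chi(z)=\delta\psi(z)+|z-\bar z|^4$, so that $\bar z$ is the only maximizer of $s(w_i-v_i)-\chi$. Let $B$ be a compact neighbourhood of $\bar z$ relative to $D$, and put
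\[
\phi_\eps=v_i^\eps+s(\chi-\eps\log y).
\]
Because of the logarithm, $s(w_i-\phi_\eps)$ attains its maximum over $B\cap\{y>0\}$, at some $z_\eps$. On this set $\eps\log y$ tends to zero pointwise and is bounded above by a constant times $\eps$. So every limit point of $z_\eps$ maximizes $s(w_i-v_i)-\chi$ over $B$, which means that $z_\eps\to\bar z$.

For small $\eps$, Lemma \ref{lem:local} therefore applies at $z_\eps$. Moreover $\partial_x\chi(z_\eps)>0$, and since $\tilde U$ is nonincreasing, $s\tilde U(\partial_x\phi_\eps)\le s\tilde U(\partial_x(v_i^\eps))$ at that point. With \eqref{mollified} we obtain
\[
s\big[\beta_iw_i-g_i^\eps-\tilde U(\partial_x(v_i^\eps))-\Mc_iw\big](z_\eps)\le\Lc_i\chi(z_\eps)-\eps\big(b_i-\tfrac12\sigma_i^2\big).
\]
Let $\eps\to0$ and use \eqref{defg}. At $\bar z$,
\[
\beta_i\,s(w_i-v_i)-s(\Mc_iw-\Mc_iv)\le\delta\Lc_i\psi .
\]
Here $s(w_i-v_i)=M+\delta\psi$. By \eqref{nonlocal} and \eqref{barrier},
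\[
\rho M\le\delta\big(\Lc_i\psi+\Mc_i\psi-\beta_i\psi\big)(\bar z)\le0,
\]
which contradicts $M>0$.
\end{proof}

\begin{small}
\begin{thebibliography}{99}

\bibitem{BS} Benveniste L. and J. Scheinkman (1979): ``On the differentiability of the value function in dynamic models of economics'', {\it Econometrica}, 47, 727--732.

\bibitem{CTT} Claisse J., Talay D. and X. Tan (2015): ``A pseudo-Markov property for controlled diffusion processes'', arXiv:1501.03939.

\bibitem{CIL} Crandall M., Ishii H. and P.-L. Lions (1992): ``User's guide to viscosity solutions of second order partial differential equations'', {\it Bull. Amer. Math. Soc.}, 27, 1--67.

\bibitem{CGPT} Cretarola A., Gozzi F., Pham H. and P. Tankov (2011): ``Optimal consumption policies in illiquid markets'', {\it Finance and Stochastics}, 15; arXiv:0807.0326.

\bibitem{FG} Federico S. and P. Gassiat (2012): ``Viscosity characterization of the value function of an investment-consumption problem in presence of illiquid assets'', arXiv:1211.1286.

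\bibitem{GGP} Gassiat P., Gozzi F. and H. Pham (2011): ``Investment/consumption problem in illiquid markets with regime-switching'', arXiv:1107.4210. Statement numbers refer to the arXiv text.

\bibitem{GGP2} Gassiat P., Gozzi F. and H. Pham (2015): ``Dynamic programming for an investment/consumption problem in illiquid markets with regime-switching'', in {\it Stochastic Analysis}, Banach Center Publications, 105.

\bibitem{GR} Gozzi F. and F. Russo (2006): ``Verification theorems for stochastic optimal control problems via a time dependent Fukushima--Dirichlet decomposition'', arXiv:math/0604327.

\bibitem{JS} Jacod J. and A. Shiryaev (2003): {\it Limit Theorems for Stochastic Processes}, 2nd edition, Springer.

\bibitem{Kry} Krylov N. (2000): ``On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients'', {\it Probab. Theory Related Fields}, 117, 1--16.

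\bibitem{Mat} Matsumoto K. (2006): ``Optimal portfolio of low liquid assets with a log-utility function'', {\it Finance and Stochastics}, 10, 121--145.

\bibitem{MS} Milgrom P. and I. Segal (2002): ``Envelope theorems for arbitrary choice sets'', {\it Econometrica}, 70, 583--601.

\bibitem{PT} Pham H. and P. Tankov (2008): ``A model of optimal consumption under liquidity risk with random trading times'', {\it Mathematical Finance}, 18, 613--627.

\bibitem{RZ} Rogers L.C.G. and O. Zane (2002): ``A simple model of liquidity effects'', in {\it Advances in Finance and Stochastics}, Springer, 161--176.

\bibitem{Sio} Siorpaes P. (2013): ``Optimal investment and price dependence in a semi-static market'', arXiv:1303.0237.

\end{thebibliography}
\end{small}

\end{document}
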